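# Sharp limits on the accuracy of diagonal scalings for matrix pencils

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine what accuracy can be guaranteed for the eigenvalues of a pencil $\lambda B-A$ by diagonal scalings computed from the moduli of the entries of $A$ and $B$. Accuracy is measured by the largest chordal error that a perturbation of relative norm $u$ of the scaled pencil can cause. Fix $K>1$ and consider the regular $n\times n$ pencils that, after some diagonal scaling, are diagonalizable with condition number at most $K$. We prove that the best possible guarantee on this class has order $u^{2/(n+1)}$, with constants depending only on $K$, and that sufficiently accurate Sinkhorn–Knopp balancing attains it. We also find the sharp dependence on small balancing errors. For $n\ge7$, the relaxed stopping criterion of Dopico, Quintana and Van Dooren gives no bound that tends to zero with $u$. Finally, for nonsquare pencils of size $4\times 6$ and for singular pencils of all larger sizes, no scaling computed from the moduli gives such a bound, even when a perfectly conditioned scaling exists.

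## 1. Introduction

A diagonal scaling of a complex pencil $L=\lambda B-A$ is a pencil $D_\ell LD_r$, where $D_\ell$ and $D_r$ are positive diagonal matrices. It has the same eigenvalues as $L$, but their sensitivity may be very different. The scaling problem is to choose $D_\ell$ and $D_r$ so that a backward stable algorithm returns accurate eigenvalues.

For matrices, this idea goes back to Osborne [9] and to Parlett and Reinsch [10]. For regular pencils, Ward [15] brings the nonzero entries close to one in modulus, and Lemonnier and Van Dooren [7] equalize the row and column norms. Dopico, Quintana and Van Dooren [3] identified the latter method with the Sinkhorn–Knopp algorithm [12] for the matrix
$$M:=\big[\,|a_{ij}|^2+|b_{ij}|^2\,\big].\tag{1.1}$$
They extended it to singular and nonsquare pencils, regularized it, and proposed a relaxed stopping criterion. Their experiments show large gains in accuracy. All these methods use only the entrywise moduli $|A|$ and $|B|$.

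Much less is known about guarantees. The justification in [3, 7] is that minimizing the Frobenius norm over *all* equivalence transformations of determinant one leads to a normal pencil, which gives no bound for diagonal transformations. Betcke [1] characterized the optimal scaling for a single eigenvalue, and Chen and Demmel [2] showed that a weighted balancing is optimal for the Perron root. On the negative side, Watkins [16] showed experimentally that balancing can degrade the eigenvalues of Hessenberg matrices. James, Langou and Lowery [5] removed this effect in their tests by using the 2-norm and including the diagonal entries. To our knowledge, no earlier result gives the worst-case loss for the whole spectrum, or an obstruction valid for all methods of this kind.

In this paper we obtain both. We consider regular pencils for which some diagonal scaling is diagonalizable with condition number at most $K$, where $K>1$ is fixed. In that scaling, a relative perturbation $u$ moves the eigenvalues by at most $\sqrt nKu$. We show that the best guarantee obtainable from the moduli is nevertheless of order
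$$u^{2/(n+1)},$$
uniformly in $n\geq 2$, and that the balancing of [3, 7] attains it if it is carried out accurately enough. Thus this balancing is optimal in its class, up to a factor depending on $K$. However, its exponent is less than twice the exponent $1/n$ of a Jordan block. We then show that every fixed stopping tolerance loses this guarantee, and that for singular pencils the moduli yield no guarantee at all.

Our statements concern the worst perturbation allowed by normwise backward stability. They do not assert that a particular implementation of the $QZ$ algorithm produces that perturbation.

Two ingredients are classical. Sorting the scaling factors and studying the resulting cuts is a standard way of bounding those factors (see, e.g., [6] for such bounds), and the effect of geometric scalings on the pseudospectra of tridiagonal matrices is well known [14]. Here we combine the cuts with a triangular comparison of resolvents, and we construct pencils whose moduli conceal the direction of the correct geometric scaling.

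Section 2 fixes the notation. Section 3 proves the upper bound and Section 4 the matching lower bound. Section 5 studies the stopping criterion, and Section 6 treats nonsquare and singular pencils. Section 7 contains concluding remarks.

## 2. Preliminaries: Eigenvalue errors and balanced pencils

We write $\|L\|_F^2:=\|A\|_F^2+\|B\|_F^2$ and $\widehat L(z):=(zB-A)/\sqrt{1+|z|^2}$, so that $\|\widehat L(z)\|_F\le\|L\|_F$. The subpencil with rows $I$ and columns $J$ is $L_{I,J}$. If $L$ has normal rank $\rho$, its spectrum $\operatorname{sp}(L)$ consists of the points, possibly including $\infty$, where the rank is less than $\rho$. Distances are chordal:
$$\chi(z,\mu):=\frac{|z-\mu|}{\sqrt{1+|z|^2}\sqrt{1+|\mu|^2}}.$$

The smallest relative perturbation of $L$ that makes its rank at $z\in\mathbb C$ less than $\rho$ has size
$$\eta_L(z):=\sigma_\rho(\widehat L(z))/\|L\|_F .$$
Indeed, every matrix $Y$ equals $\widehat E(z)$ for the pencil $E=(\lambda\bar z+1)Y/\sqrt{1+|z|^2}$, whose norm is $\|Y\|_F$.

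**Definition 2.1.** The *eigenvalue error* of $L$ at level $u>0$ is
$$\operatorname{err}(L,u):=\sup\{\chi(z,\operatorname{sp}(L)) : z\in\mathbb C,\ \eta_L(z)\le u\}.$$

A diagonal pencil $\Delta=\lambda\Lambda_B-\Lambda_A$ is in *standard form* if $|\Lambda_A|^2+|\Lambda_B|^2=I$. The diagonal entries of $\widehat\Delta(z)$ then have moduli $\chi(z,\mu)$, where $\mu$ runs over the eigenvalues.

**Definition 2.2.** The *condition number* $\kappa(L)$ is the minimum of $\kappa_2(T_\ell)\kappa_2(T_r)$ over all factorizations $L=T_\ell\Delta T_r$ with $\Delta$ of size $\rho\times\rho$ in standard form. It is infinite if there is no such factorization. We denote by $\mathcal P_n(K)$ the set of regular $n\times n$ pencils having a diagonal scaling $L_0$ with $\kappa(L_0)\le K$.

The standardized normal pencils of [7] have $\kappa=1$. Transposition preserves $\kappa$ and $\eta$. Taking singular values in the factorization gives the Bauer–Fike bound (cf. [4, 13])
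$$\operatorname{err}(L,u)\le\sqrt\rho\,\kappa(L)\,u.\tag{2.1}$$
We also use the elementary inequalities
$$\theta^{-1}\eta_L(z)\le\eta_{D_\ell LD_r}(z)\le\theta\,\eta_L(z),\qquad\theta=\kappa_2(D_\ell)\kappa_2(D_r).\tag{2.2}$$

**Definition 2.3.** A square pencil is *$\varepsilon$-balanced* if, after multiplication by a positive scalar, the row sums $r_i$ and column sums $c_j$ of its matrix $M$ satisfy
$$\sum_i|r_i-1|+\sum_j|c_j-1|\le\varepsilon.\tag{2.3}$$
A pencil of any size is *balanced* if all $r_i$ are equal and all $c_j$ are equal.

We recall two results on nonnegative matrices.

**Theorem 2.4.**

(a) [12] If a square nonnegative matrix has positive entries $m_{1,\pi(1)},\dots,m_{n,\pi(n)}$ for some permutation $\pi$, then alternately normalizing its columns and rows gives a sequence converging to a doubly stochastic matrix.

(b) [11, Theorem 4] A nonnegative matrix has at most one diagonally scaled form with prescribed positive row and column sums.

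Part (a) applies to the matrix $M$ of every regular pencil. By part (b), the balanced form of a pencil, when it exists, is unique up to a scalar.

We denote by SK(tol) the algorithm of [3, Appendix A] for square pencils, with $0<\mathrm{tol}\le1$. Apart from scalar factors, one step divides the columns of $M$ by their sums and then the rows by their sums. The algorithm stops when, in each of these two lists of divisors, the ratio of the smallest to the largest exceeds $1-\mathrm{tol}/2$. The square roots of the accumulated factors, rounded to the nearest powers of $2$, give $D_\ell$ and $D_r$. The value recommended in [3] is $\mathrm{tol}=1$.

## 3. Balancing regular pencils: An upper bound

In this section we compare a balanced pencil with its best diagonal scaling. We need two auxiliary lemmas.

**Lemma 3.1.** *Let $L_0=T_\ell\Delta T_r$ be $n\times n$, with $\Delta$ in standard form, $\sigma_n(T_\ell)=\sigma_n(T_r)=1$ and $\|T_\ell\|_2\|T_r\|_2\le K$. Then:*

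(a) *$\sigma_n(\widehat L_0(z))\ge\chi(z,\operatorname{sp}(L_0))$;*

(b) *every column of $L_0$ has Frobenius norm at most $K$;*

(c) *$\|(L_0)_{I,J}\|_F\ge1$ whenever $|I|+|J|>n$.*

*Proof.* Part (a) is immediate, and (b) follows from $\|\Delta x\|_F=\|x\|_2$. For (c), write $(L_0)_{I,J}=C_1U^*\Delta WC_2$, where $U$ and $W$ have $|I|$ and $|J|$ orthonormal columns, and the square matrices $C_1,C_2$ have all singular values at least $1$. If $[W,W_\perp]$ is unitary, then
$$\|(L_0)_{I,J}\|_F^2\ge\|U^*\Delta W\|_F^2\ge\|U^*\Delta\|_F^2-\|\Delta W_\perp\|_F^2=|I|-(n-|J|)\ge1.\qquad\square$$

**Lemma 3.2.** *Let $X$ be nonsingular and block lower triangular, and let $D=\operatorname{diag}(d_1I,\dots,d_bI)$ be partitioned conformally, with $0<d_1\le\dots\le d_b$. Then $\sigma_{\min}(D^{-1}XD)\ge\sigma_{\min}(X)$.*

*Proof.* The similarity is a composition of operations that multiply the $(2,1)$ block of a $2\times2$ block lower triangular matrix $W$ by some $\theta\in(0,1]$. The result of one operation is $\frac{1+\theta}2W+\frac{1-\theta}2SWS$ with $S=\operatorname{diag}(I,-I)$, so its spectral norm is at most $\|W\|_2$. Apply this to $X^{-1}$. $\square$

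**Theorem 3.3.** *Let $n\ge2$, $K\ge1$ and $0\le\varepsilon\le1/2$. If $L\in\mathcal P_n(K)$ is $\varepsilon$-balanced, then for every $u>0$,*
$$\operatorname{err}(L,u)\le\max\Big\{2^{10}K^4\,u^{2/(n+1)},\ \ 2^7K\,\big(u\,\varepsilon^{(n-1)/2}\big)^{1/n}\Big\}.\tag{3.1}$$

The idea is that a large gap between scaling factors forces the pencil to be nearly block triangular. Beyond that point, widening the gap is harmless by Lemma 3.2.

*Proof.* Normalize $L$ so that (2.3) holds. Write $L=P^{-1}L_0Q$, with $L_0$ as in Lemma 3.1, $P=\operatorname{diag}(p_i)$ and $Q=\operatorname{diag}(q_j)$. Merge the $p_i$ and $q_j$ into one list $t_1\le\dots\le t_{2n}$, and permute the rows and columns to follow this order. For $1\le s<2n$, let $I_s$ and $J_s$ be the sets of rows and columns occurring in the first $s$ positions, and put
$$G_s:=t_{s+1}/t_s\ge1,\qquad w_s:=\sum_{k\le s}(t_k/t_s)^2\ge1.$$

*Step 1: large gaps.* The $(i,j)$ entry of $L$ is $q_j/p_i$ times that of $L_0$. The columns of $L_0$ have norm at most $K$, and the rows of $L$ have squared norm at most $3/2$. Hence
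$$\|L_{I_s^c,J_s}\|_F^2\le\frac{K^2w_s}{G_s^2},\qquad\|(L_0)_{I_s,J_s^c}\|_F^2\le\frac{3w_s}{2G_s^2}.\tag{3.2}$$
Subtracting the column sums over $J_s$ from the row sums over $I_s$ gives
$$\Big|\,\|L_{I_s,J_s^c}\|_F^2-\|L_{I_s^c,J_s}\|_F^2-\big(|I_s|-|J_s|\big)\Big|\le\varepsilon.\tag{3.3}$$

Suppose that $G_s>2K\sqrt{w_s}$. The second quantity in (3.2) is then less than $1$, so $|I_s|\le|J_s|$ by Lemma 3.1(c). The first is less than $1/4$, so (3.3) gives $|I_s|-|J_s|>-1$. Therefore
$$G_s>2K\sqrt{w_s}\quad\Longrightarrow\quad|I_s|=|J_s|\ \text{ and }\ \|L_{I_s,J_s^c}\|_F\le\frac{K\sqrt{w_s}}{G_s}+\sqrt\varepsilon.\tag{3.4}$$
In particular, such an index $s$ is even.

*Step 2: splitting the scaling.* Fix $z$ with $\eta_L(z)\le u$ and $d:=\chi(z,\operatorname{sp}(L))\in(0,1]$. Set
$$F:=\max\{4K/\sqrt d,\ 16\sqrt\varepsilon/d\}\ge4K.$$
Call $s$ *wide* if $G_s>F\sqrt{w_s}$. Let $G_s':=F$ if $s$ is wide and $G_s':=G_s$ otherwise. Define $t_1':=1$, $t'_{s+1}:=G'_st'_s$ and $t_k'':=t_k/t_k'$. This gives factorizations $P=P'P''$ and $Q=Q'Q''$.

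By (3.4), the wide indices divide the list into groups, each containing equally many rows and columns. We partition all matrices accordingly. The numbers $t_k''$ are nondecreasing and constant on each group. Thus $P''=Q''$, and this matrix has the form required in Lemma 3.2. Put
$$X:=\widehat L_0(z),\qquad Z:=(P'')^{-1}XP'',\qquad Y:=\widehat L(z)=(P')^{-1}ZQ'.$$
Write $X=X_0+X_1$ and $Z=Z_0+Z_1$, where $X_1$ and $Z_1$ are the strictly block upper triangular parts.

In block $(\mu,\nu)$ with $\mu<\nu$ we have $|x_{ij}|\le|z_{ij}|\le F^{-(\nu-\mu)}|y_{ij}|$. By (3.4), this block of $Y$ has Frobenius norm at most $K/F+\sqrt\varepsilon$. The spectral norm of a matrix supported on one block superdiagonal is the largest spectral norm of its blocks. Summing over the superdiagonals gives
$$\max\{\|X_1\|_2,\|Z_1\|_2\}\le\frac{K/F+\sqrt\varepsilon}{F-1}\le\frac{2K}{F^2}+\frac{2\sqrt\varepsilon}F\le\frac d4.$$
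Lemma 3.1(a) now gives $\sigma_n(X_0)\ge3d/4$. By Lemma 3.2, $\sigma_n(Z_0)\ge3d/4$, and so $\sigma_n(Z)\ge d/2$. The diagonal entries of $P'$ and $Q'$ lie in $[1,T]$, where $T:=\prod_sG'_s$. Consequently
$$\sigma_n(Y)\ge d/(2T).\tag{3.5}$$

*Step 3: bounding $T$.* For the $n$ odd indices we have $G'_s\le2K\sqrt{w_s}$, by (3.4). For the $n-1$ even indices we have $G'_s\le F\sqrt{w_s}$. When $G_s<2$, the factor $\sqrt{w_s}$ can be omitted from these bounds.

Along the indices with $G_s\ge2$, each $t_s$ is at least twice the preceding one. Hence
$$\sum_{s:\,G_s\ge2}w_s=\sum_k\ \sum_{s\ge k:\,G_s\ge2}(t_k/t_s)^2\le2n\cdot\frac43 .$$
Since $\ln w\le w/e$, the product of the corresponding numbers $\sqrt{w_s}$ is at most $e^{4n/(3e)}<2^n$. Thus $T\le(4K)^nF^{n-1}$.

Finally, $2\|L\|_F\le2\sqrt{n+1/2}\le2^n$. So (3.5) and $\eta_L(z)\le u$ imply
$$d\le(8K)^nF^{n-1}u.$$
If $F=4K/\sqrt d$, this gives $d^{(n+1)/2}\le(32K^2)^{n+1}u$. Otherwise it gives $d^n\le(128K)^n\varepsilon^{(n-1)/2}u$. These are the two terms of (3.1). $\square$

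## 4. Scaling regular pencils from their moduli: A lower bound

We now construct pencils that have the same moduli as their transposes but need the opposite scaling. The following lemma shows that no scaling can serve both.

**Lemma 4.1.** *Let $L=\lambda B-A$ be $n\times n$, with $n\ge2$ and $|b_{11}|,|b_{nn}|\ge1$. Suppose that $L(z)$ is nonsingular and $R:=|(L(z)^{-1})_{1n}|>0$. Then for all positive diagonal $D_\ell,D_r$,*
$$\min\{\eta_{D_\ell LD_r}(z),\ \eta_{D_\ell L^TD_r}(z)\}\le\frac1{R\sqrt{2(1+|z|^2)}}.$$

*Proof.* Let $D_\ell=\operatorname{diag}(\alpha_i)$ and $D_r=\operatorname{diag}(\beta_j)$. The inverses of the two scaled pencils at $z$ have entries of moduli $R/(\beta_1\alpha_n)$ and $R/(\beta_n\alpha_1)$, respectively. One of these is at least $R/\sqrt{\alpha_1\beta_1\alpha_n\beta_n}$. Both pencils have squared norm at least $(\alpha_1\beta_1)^2+(\alpha_n\beta_n)^2\ge2\alpha_1\beta_1\alpha_n\beta_n$. $\square$

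Let $N$ be the matrix with ones on the first superdiagonal and zeros elsewhere, and let $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ have distinct real entries. For $a\ge0$ and $h>0$, consider the tridiagonal pencil
$$L_{a,h}:=(I+aN^T)\big(\lambda(I+hN)-\Lambda(I-hN)\big).\tag{4.1}$$
The second factor is upper bidiagonal, with diagonal entries $\lambda-\lambda_i$ and superdiagonal entries $h(\lambda+\lambda_i)$. This gives four properties.

1. Similarity by $\operatorname{diag}(1,s,\dots,s^{n-1})$ maps $L_{a,h}$ to $L_{a/s,hs}$.

2. Let $X$ be the unit upper triangular matrix with
$$x_{ij}=\prod_{k=i}^{j-1}\frac{-h(\lambda_j+\lambda_k)}{\lambda_j-\lambda_k}\qquad(i<j).$$
Its columns are eigenvectors, and
$$L_{a,h}=(I+aN^T)(I+hN)\,X(\lambda I-\Lambda)X^{-1}.\tag{4.2}$$

3. Since $(I+aN^T)^{-1}e_n=e_n$,
$$|(L_{a,h}(z)^{-1})_{1n}|=\frac{h^{n-1}\prod_{k<n}|z+\lambda_k|}{\prod_{k\le n}|z-\lambda_k|}.\tag{4.3}$$

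4. The coefficients of $L_{g,g}$ are
$$B=I+g(N+N^T)+g^2N^TN,\qquad A=\Lambda-g^2N^T\Lambda N+g(N^T\Lambda-\Lambda N).$$
Thus $L_{g,g}^T$ differs from $L_{g,g}$ only in the signs of the off-diagonal entries of $A$.

To obtain constants independent of $n$, we order the eigenvalues so that nearby indices carry well separated values.

**Lemma 4.2.** *Let $\theta_j\in(0,1)$ be the fractional part of $j\sqrt2$. Then $\prod_{k=i}^{j-1}|\theta_j-\theta_k|\ge22^{-(j-i)}$ for $1\le i<j$.*

*Proof.* See Appendix A. $\square$

For $K>1$ we put $\gamma:=\min\{K-1,1\}/20$. By convexity on $[0,1/20]$,
$$\Big(\frac{1+\gamma}{1-\gamma}\Big)^5\le1+20\gamma\le K.\tag{4.4}$$

**Lemma 4.3.** *Let $\lambda_j=1-\delta\theta_j$, with $0<\delta\le\gamma$.*

(a) *If $0\le a\le\gamma$ and $h=\gamma\delta/50$, then $\kappa(L_{a,h})\le K$.*

(b) *Let $a\ge0$, $h>0$ and $\delta\le y\le1$. For all positive diagonal $D_\ell,D_r$, one of the pencils $\widetilde L=D_\ell L_{a,h}D_r$ and $\widetilde L=D_\ell L_{a,h}^TD_r$ satisfies*
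$$\operatorname{err}(\widetilde L,\ y^n/h^{n-1})\ge y/\sqrt{10}.$$

*Proof.* (a) Lemma 4.2 gives $|x_{ij}|\le(44h/\delta)^{j-i}=(0.88\gamma)^{j-i}$. Summing over the superdiagonals, we get $\|X-I\|_2\le\gamma$. Also $\lambda I-\Lambda=S\Delta$, with $\Delta$ in standard form, $S=(I+\Lambda^2)^{1/2}$ and $\kappa_2(S)\le1/(1-\delta)$. So each of the five factors $I+aN^T$, $I+hN$, $X$, $S$ and $X^{-1}$ in (4.2) has condition number at most $(1+\gamma)/(1-\gamma)$. Now use (4.4).

(b) Take $z=1+y$. Then $z+\lambda_k\ge2$ and $y\le z-\lambda_k\le2y$, so (4.3) is at least $h^{n-1}/(2y^n)$. By Lemma 4.1, one of the two pencils has $\eta_{\widetilde L}(z)\le y^n/h^{n-1}$. Moreover, $\chi(z,\lambda_k)\ge y/\sqrt{10}$ for every $k$. $\square$

**Theorem 4.4.** *Let $n\ge2$, $K>1$ and $0<u\le1$.*

(a) *There are two real tridiagonal pencils $L_+,L_-\in\mathcal P_n(K)$, with the same $B$, the same $|A|$ and the same simple eigenvalues, such that for all positive diagonal $D_\ell,D_r$,*
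$$\max_\pm\ \operatorname{err}(D_\ell L_\pm D_r,u)\ge\frac{\gamma^2}{160}\,u^{2/(n+1)}.\tag{4.5}$$

(b) *There is a regular $n\times n$ pencil $L_0$ with $\kappa(L_0)\le K$ whose balanced form exists and has error at least the right-hand side of (4.5).*

*Proof.* Take the eigenvalues of Lemma 4.3, and set
$$\delta:=\frac{\gamma^2}{50}u^{2/(n+1)},\qquad g:=\gamma\sqrt{\delta/50},\qquad L_+:=L_{g,g},\qquad L_-:=L_+^T.$$
By property 1, $L_+$ is a diagonal scaling of $L_0:=L_{\gamma,\gamma\delta/50}$. Hence $L_\pm\in\mathcal P_n(K)$ by Lemma 4.3(a). Property 4 gives the statement about the coefficients. Since
$$\delta^n/g^{n-1}=\delta^{(n+1)/2}(50/\gamma^2)^{(n-1)/2}\le u,$$
Lemma 4.3(b) with $y=\delta$ proves (4.5).

For (b), the common matrix $M$ of $L_\pm$ is tridiagonal, with all entries in the band positive. Each positive entry therefore lies on a positive permutation diagonal, that is, $M$ has total support. By [12], some pair $D_\ell,D_r$ balances both pencils. By Theorem 2.4(b), the two balanced forms are transposes of each other up to a scalar, so they have the same error. The first of them is also the balanced form of $L_0$. $\square$

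Part (b) shows that exact balancing can harm a pencil whose condition number is arbitrarily close to $1$: by (2.1), the error before balancing is at most $\sqrt nKu$. The hypothesis $K>1$ is necessary, because a regular pencil with $\kappa=1$ is already balanced.

By a *modulus-based rule* we mean any map, possibly depending on $u$ and $K$, that assigns positive diagonal matrices $D_\ell,D_r$ to each pair $(|A|,|B|)$. Its computational cost is unrestricted. This includes Ward's method and all the methods of [3, 7], for any tolerance and any regularization parameter. We can now state the main result.

**Theorem 4.5.** *For $n\ge2$, $K>1$, $0<u\le1$ and $\gamma=\min\{K-1,1\}/20$,*
$$\frac{\gamma^2}{160}\,u^{2/(n+1)}\ \le\ \inf_{\text{rules}}\ \sup_{L\in\mathcal P_n(K)}\operatorname{err}(D_\ell LD_r,u)\ \le\ 2^{10}K^4\,u^{2/(n+1)},$$
*where the infimum is over modulus-based rules. The algorithm* SK(tol) *with $\mathrm{tol}\le u^{2/(n+1)}/(2n)$, including its rounding to powers of $2$, has error at most $2^{12}K^4u^{2/(n+1)}$ on $\mathcal P_n(K)$.*

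*Proof.* A rule assigns the same scaling to $L_+$ and $L_-$, so Theorem 4.4 gives the lower bound.

By Theorem 2.4(a), SK(tol) terminates on every regular pencil. Its last row divisors have mean $1$, and so they lie between $1-\mathrm{tol}/2$ and its reciprocal. Before rounding, the row sums are therefore $1$ and the column sums are within tol of $1$. The pencil is thus $\varepsilon$-balanced with $\varepsilon=u^{2/(n+1)}/2$. For this value, $(u\varepsilon^{(n-1)/2})^{1/n}\le u^{2/(n+1)}$, and Theorem 3.3 gives the upper bound.

Rounding multiplies each of $D_\ell,D_r$ by a diagonal matrix of condition number at most $2$. By (2.2), it suffices to replace $u$ by $4u$ in (3.1), which increases the bound by a factor of at most $4$. $\square$

Since (4.5) holds for every scaling, neither randomization nor knowledge of the exact eigenvalues avoids it: a randomized rule incurs this error with probability at least $1/2$ on one of $L_\pm$.

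**Example 4.6.** The effect is already large for $n=7$ and $u=2^{-53}$. Let $\tau=2^{-18}$, $\lambda_j=1+(j-4)\tau$ and $g=2^{-11}$. Then $L_{g,g}$ is a diagonal scaling of $L_0=L_{1/2,\tau/8}$.

For $L_0$ we have $|x_{ij}|\le(1/4+\tau)^{j-i}/(j-i)!$, so $\|X-I\|_2<0.285$. By (4.2) we get $\kappa(L_0)<10$, and hence $\operatorname{err}(L_0,u)<3\cdot10^{-15}$.

At $z=1+3\tau\mathrm i$, formula (4.3) for $L_{g,g}$ is at least $g^6(2-3\tau)^6/(7020\,\tau^7)>2^{53}$. By Lemma 4.1, every modulus-based rule has error at least $\chi(z,\operatorname{sp}(L_0))>5\cdot10^{-6}$ on $L_{g,g}$ or on its transpose. This is a loss of nine digits.

### 4.1. Shifted moduli and the standard eigenvalue problem

The pencils $L_\pm$ above can be distinguished by looking at $|B-A|$. We now show that even knowing $|zB-A|$ for all $z$ improves the exponent by less than a factor of two when $n\ge4$ is even. The example has $B=I$, so it also applies to classical matrix balancing.

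**Theorem 4.7.** *Let $n\ge4$ be even, $K>1$ and $0<u\le1$. There is a real irreducible matrix $A$, diagonally similar to a matrix $A_0$ with $\kappa(\lambda I-A_0)\le K$, with the following properties. The pencils $L_+=\lambda I-A$ and $L_-=\lambda I-A^T$ satisfy $|L_+(z)|=|L_-(z)|$ for every $z$, and for all positive diagonal $D_\ell,D_r$,*
$$\max_\pm\ \operatorname{err}(D_\ell L_\pm D_r,u)\ge\frac{\gamma^3}{5000}\,u^{4/(n+2)}.$$

*Proof.* Let $n=2k$, $\Theta=\operatorname{diag}(\theta_1,\dots,\theta_k)$, $b=\gamma/25$, $\delta=b^2u^{2/(k+1)}/4$ and $g=b\sqrt\delta$. With the complementary orthogonal projectors $\Pi_\pm=\frac12\left[\begin{smallmatrix}1&\pm1\\\pm1&1\end{smallmatrix}\right]$, define
$$A:=\gamma\big[(\delta\Theta+gN)\otimes\Pi_-+(\Theta+gN^T)\otimes\Pi_+\big].$$
This matrix is block tridiagonal. Its diagonal blocks are symmetric, and all entries of the adjacent blocks have modulus $\gamma g/2$. Hence $A$ is irreducible and $|L_+(z)|=|L_-(z)|$.

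Similarity by $\operatorname{diag}(1,\delta^{1/2},\dots,\delta^{(k-1)/2})\otimes I_2$ gives
$$A_0=\gamma\big[\delta(\Theta+bN)\otimes\Pi_-+(\Theta+bN)^T\otimes\Pi_+\big].$$
The unit upper triangular eigenvector matrix $X$ of $\Theta+bN$ has entries $\prod_{l=i}^{j-1}b/(\theta_j-\theta_l)$. As in Lemma 4.3, $\|X-I\|_2\le\gamma$. The matrix $X\otimes\Pi_-+X^{-T}\otimes\Pi_+$ diagonalizes $A_0$ and has condition number at most $(1-\gamma)^{-2}$. The eigenvalues lie in $(0,\gamma)$, so $\kappa(\lambda I-A_0)\le(1+\gamma)(1-\gamma)^{-4}\le K$.

At $z=-\gamma\delta$, only the $\Pi_-$ part contributes to the $(1,n)$ entry of the resolvent. Therefore
$$|(L_+(z)^{-1})_{1n}|\ge\frac{g^{k-1}}{2\gamma(2\delta)^k}\ge\Big(\frac{b^2}{4\delta}\Big)^{(k+1)/2}=\frac1u .$$
Since $\chi(z,\operatorname{sp}(L_+))\ge\gamma\delta/2$, Lemma 4.1 completes the proof. $\square$

As $|A|$ is symmetric and irreducible, $A$ is the unique balanced form of $A_0$ in the sense of Osborne [9]. Taking $D_\ell=D_r=I$ shows that exact matrix balancing can turn an error of at most $\sqrt nKu$ into one of at least $\gamma^3u^{4/(n+2)}/5000$.

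## 5. The effect of the stopping criterion

It is argued in [3] that a stringent tolerance is unnecessary, because the scalings are rounded to powers of $2$ afterwards. In the worst case these two approximations have very different effects. Rounding changes $u$ by a factor of at most $4$, whereas stopping early changes the exponent.

**Theorem 5.1.** *Let $n\ge2$, $K>1$ and $0<u\le1$.*

(a) *For $0<\varepsilon\le1/2$, some $\varepsilon$-balanced $L\in\mathcal P_n(K)$ has $\operatorname{err}(L,u)\ge\frac15(u\,\varepsilon^{(n-1)/2})^{1/n}$.*

(b) *For $0<\mathrm{tol}\le1$, there is a pencil in $\mathcal P_n(K)$ on which* SK(tol) *stops after one step, with error at least $\frac19(u\,\mathrm{tol}^{(n-1)/2})^{1/n}$.*

*Proof.* Take $L=L_{0,h}$ with $0<h\le1$ and the eigenvalues of Lemma 4.3. By property 1 and Lemma 4.3(a), $L\in\mathcal P_n(K)$. Apply Lemma 4.3(b) with $D_\ell=D_r=I$. For each $0<v\le1$ and all sufficiently small $\delta$, it gives
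$$\operatorname{err}(L,v)\ge(vh^{n-1})^{1/n}/\sqrt{10}.\tag{5.1}$$
As $\delta\to0$, the matrix $M$ tends to $2(I+h^2N)$.

For (a), take $h^2=\varepsilon/2$. For $(I+h^2N)/(1+h^2)$, the left-hand side of (2.3) is $2h^2/(1+h^2)<\varepsilon$. Thus $L$ is $\varepsilon$-balanced for small $\delta$, and (5.1) with $v=u$ gives the claim.

For (b), take $h^2=\mathrm{tol}/4$. For the limiting matrix, the two ratios tested in the first step are $1/(1+h^2)$ and $1/(1+2h^2)$. Both exceed $1-\mathrm{tol}/2$, so the algorithm stops for small $\delta$. The matrices $D_\ell,D_r$ have condition numbers less than $\sqrt2$ before rounding and at most $2$ afterwards. Now use (2.2) and (5.1) with $v=u/4$. $\square$

By Theorems 4.4(b) and 5.1(a), the bound (3.1) is sharp simultaneously in $n$, $u\le1$ and $\varepsilon$, up to a factor depending only on $K>1$. Part (b) shows that a tolerance of order at most $u^{2/(n+1)}$ is necessary to attain the optimal error. For $\mathrm{tol}=1$ there is a stronger failure.

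**Theorem 5.2.** *For every $n\ge7$ and $u>0$, there is a pencil in $\mathcal P_n(1)$ on which* SK(1) *stops after one step, with error at least $1/\sqrt2$.*

*Proof.* Let $0<t<\min\{1,u/2\}$, let $\mathbf 1\in\mathbb R^4$ be the vector of ones, and put
$$H:=\frac12\begin{bmatrix}1&1&-1&-1\\1&-1&1&-1\\1&-1&-1&1\end{bmatrix},\qquad V_t:=\begin{bmatrix}H&0\\\frac t4\mathbf 1\mathbf 1^T&H^T\end{bmatrix}\oplus I_{n-7}.$$
The matrix $V_1$ is orthogonal. We obtain $V_t$ from it by multiplying rows $4$–$7$ by $t$ and columns $5$–$7$ by $1/t$. Hence $L:=\Delta V_t$ belongs to $\mathcal P_n(1)$ for any real $\Delta$ in standard form, and $M$ is the entrywise square of $V_t$.

The column sums of $M$ are $(3+t^2)/4$ and $1$. After the columns are normalized, the row sums are $4/(3+t^2)$ and $3/4+t^2/(3+t^2)$, together with $1$ if $n>7$. All these numbers lie in $[3/4,4/3]$. Both tested ratios are therefore at least $9/16>1/2$, and the algorithm stops.

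Applying $V_t$ to the unit vector $(\mathbf 1^T/2,0)^T$ shows that $\sigma_n(V_t)\le t$. So $\eta_L(z)\le t/\sqrt6$ for every $z$. As in Theorem 5.1, the scaling increases this by a factor of at most $4$, which leaves it below $u$. Finally, the point $z=\mathrm i$ has chordal distance $1/\sqrt2$ from $\mathbb R\cup\{\infty\}$. $\square$

Exact balancing of this pencil has error at most $\sqrt n\,u$. The example uses the familiar fact that approximately equal row and column sums force a positive permutation diagonal only when the tolerance is small (cf. [8]).

## 6. Scaling nonsquare and singular pencils

For singular pencils, the regularization in [3] ensures that the scaling exists and is unique. We show that neither this method nor any other modulus-based rule has an error bound that tends to zero with $u$. Our pencils have constant null spaces, like the singular pencils used for the accuracy tests in [3]. The perturbations preserve the minimal indices, so the failure is not caused by a change of the singular structure.

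**Theorem 6.1.** *For every $u>0$ there are real $4\times6$ pencils $L_+,L_-$ of normal rank $4$ with the following properties.*

(a) *They differ only in the signs of two entries, and each has a diagonal scaling with $\kappa=1$, and hence with error at most $2u$.*

(b) *For all positive diagonal $D_\ell,D_r$, one of the pencils $\widetilde L=D_\ell L_\pm D_r$ has $\eta_{\widetilde L}(z)<u$ for every $z\in\mathbb C$, and $\operatorname{err}(\widetilde L,u)\ge1/\sqrt2$.*

(c) *For this $\widetilde L$, every $z\in\mathbb C$ is an eigenvalue of some pencil that has the same minimal indices as $\widetilde L$ and lies within distance $u\|\widetilde L\|_F$ of it.*

(d) *The balanced forms of $L_+$ and $L_-$ exist, and both have the properties of $\widetilde L$ in* (b) *and* (c).

*Proof.* Let $0<t<\min\{1,u/2\}$, let $\Delta$ be a real $4\times4$ pencil in standard form, and define $L_\pm:=\Delta V_\pm$, where
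$$V_\pm:=\begin{bmatrix}1&1&1&t&-t&0\\1&1&\mp1&-t&t&0\\t&-t&0&1&1&1\\-t&t&0&1&1&\pm1\end{bmatrix}.$$
Exchanging the two pairs of rows and the two triples of columns turns $V_+$ into $V_-$.

(a) The matrix
$$W=\operatorname{diag}(1,1,1/t,1/t)\ V_+\ \operatorname{diag}\big(1,1,\sqrt{2-t^4},\,t/\sqrt2,\,t/\sqrt2,\,t\big)$$
satisfies $WW^T=4I$. Diagonal matrices commute with $\Delta$, so $\Delta W$ is a diagonal scaling of $L_+$ with $\kappa=1$. The claim for $L_-$ follows by symmetry.

(b) Let $D_\ell=\operatorname{diag}(\alpha_i)$, $D_r=\operatorname{diag}(\beta_j)$ and $\widetilde V_\pm=D_\ell V_\pm D_r$. We have
$$(0,0,1,-1)\,V_+=(2t,-2t,0,0,0,0).$$
The vector $x=D_\ell^{-1}(0,0,1,-1)^T$ has norm at least $1/\alpha_3$, and
$$\|x^T\widetilde V_+\|_2=2t\sqrt{\beta_1^2+\beta_2^2}\le2t\,\|\widetilde V_+\|_F/\alpha_1.$$
Together with the symmetric argument for $V_-$, this gives
$$\frac{\sigma_4(\widetilde V_+)}{\|\widetilde V_+\|_F}\le2t\,\frac{\alpha_3}{\alpha_1},\qquad\frac{\sigma_4(\widetilde V_-)}{\|\widetilde V_-\|_F}\le2t\,\frac{\alpha_1}{\alpha_3}.\tag{6.1}$$
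One of these ratios is at most $2t<u$; call the corresponding matrix $\widetilde V$. Since $\|\Delta\widetilde V\|_F=\|\widetilde V\|_F$ and $\|\widehat\Delta(z)\|_2\le1$, that ratio bounds $\eta_{\widetilde L}(z)$ for every $z$. Taking $z=\mathrm i$ gives the error bound.

(c) Write $\widetilde L=[L_1,0]\,U$, with $U$ orthogonal and $L_1$ regular of size $4\times4$. Since $\eta_{L_1}(z)<u$, there is a vector $x\ne0$ such that the linear space of pencils $E$ with $E(z)x=0$ has distance less than $u\|L_1\|_F$ from $L_1$. This space contains the regular pencil $(\lambda-z)I$, so its singular elements form a proper algebraic subset. It therefore contains a regular pencil $L_2$ with $\|L_2-L_1\|_F<u\|L_1\|_F$. The pencil $[L_2,0]\,U$ has the eigenvalue $z$. Like $\widetilde L$, it has two right minimal indices equal to zero and no left minimal indices.

(d) Take $D_\ell=I$ and let $D_r$ normalize the columns of $V_\pm$. Every row then has squared norm $3/2$, so both pencils are balanced. Both ratios in (6.1) are at most $2t$. $\square$

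**Remark 6.2.** Parts (a) and (b) persist when zero rows and columns are appended. They therefore hold for all sizes $m\times n$ with $m\ge4$ and $n\ge6$, including square singular pencils.

## 7. Concluding remarks

For regular pencils that have a diagonal scaling with condition number at most $K>1$, the optimal worst-case error of a modulus-based rule has order $u^{2/(n+1)}$. Accurate Sinkhorn–Knopp balancing attains it, so no other cost function or regularization built from the moduli can improve the exponent. A fixed stopping tolerance loses this exponent, and for singular pencils there is no positive exponent in general.

These results are compatible with the good behavior observed in [3], since our examples rely on specially chosen signs, clustered eigenvalues or a nearly deficient rank. We have not optimized the constants, and in double precision the upper bound is informative only for small $n$. We also leave open the exact exponent for rules that may inspect $|zB-A|$ for all $z$. For even $n\ge4$, Theorems 4.5 and 4.7 place it between $2/(n+1)$ and $4/(n+2)$.

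## Appendix A: Proof of Lemma 4.2

For integers $p$ and $q\ge1$ we have $|q\sqrt2-p|\ge1/(4q)$. Otherwise,
$$1\le|2q^2-p^2|<\frac1{4q}\Big(2\sqrt2\,q+\frac1{4q}\Big)<1.$$
Put $m=j-i$. It follows that the points $\theta_i,\dots,\theta_j$ are at mutual distances at least $1/(4m)$. Among $\theta_i,\dots,\theta_{j-1}$, the $s$th closest point to $\theta_j$ is therefore at distance at least $\lceil s/2\rceil/(4m)\ge s/(8m)$. The product of these distances is at least $m!/(8m)^m\ge(8e)^{-m}\ge22^{-m}$. $\square$
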